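# Convergence Time of Resilient Quantized Consensus with Sender-Blind Updates: The $n^{2/3}$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long $n$ integer-valued agents need to agree when up to $f$ of them are malicious. We consider sender-blind algorithms, in which an agent uses the values it receives but not the identities of their senders. The quantized mean subsequence reduced (QW-MSR) algorithm with equal weights is an example. Suppose that the agents transmit their states and use private randomness, and that the attackers can delay their own messages by one step. For $n\ge 10f$, we prove that the worst-case expected consensus time, minimized over all directed graphs and all such algorithms, is $\exp(\Theta(f^3/n^2))$ up to polynomial factors. Polynomial time is thus possible if and only if $f=O(n^{2/3}\log^{1/3}n)$, whereas the complete graph permits at most $O(\sqrt{n\log n})$ attackers. The optimum is attained by QW-MSR on a layered ring with periodic updates. For equal-weight QW-MSR, a lower bound of the same form holds without any delays on every graph with in-degrees at least $3f$.

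## I. Introduction

Mean subsequence reduced (MSR) algorithms protect a network by a simple device: each agent discards the most extreme values that it hears and averages the others. Their correctness has been related to a connectivity notion called graph robustness [2]. Dibaji, Ishii, and Tempo [1] carried this approach to integer-valued states. Their QW-MSR algorithm uses randomized rounding, and optionally randomized update times, to obtain exact agreement in finite time. Extensions to multi-hop relaying and Byzantine attackers are given in [3].

These works ask whether agreement is eventually reached. How long it takes was posed as an open problem in [1, Remark III.4], since the available bounds for quantized consensus [4], [5] concern networks without attackers. The question affects the meaning of resilience, because attackers who can postpone agreement for an exponentially long time have in practice prevented it.

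In this paper, we determine the best possible convergence time when both the graph and the algorithm may be chosen. The algorithm must be *sender blind*: it may use the multiset of received messages, but not who sent which. It may have unlimited memory, a global clock, and full knowledge of the graph. Our results are as follows.

1. Suppose that agents transmit their states and that attackers can delay their own messages by one step. On every graph of minimum in-degree $d$, every safe sender-blind algorithm needs expected time at least $\exp(df^2/(128n^2))/(32n)$. Since $d\ge f$ is necessary for consensus, the exponent is always at least of order $f^3/n^2$.
2. This is tight up to polynomial factors and the constant in the exponent. For $n\ge10f$, QW-MSR attains the exponent $f^3/n^2$ on a ring of layers that update in turn. A memoryless MSR rule with i.i.d. update times attains the exponent $df^2/n^2$ for every $d$ between a constant multiple of $f+\log n$ and $n/2$, when there are no delays between normal agents.
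3. For equal-weight QW-MSR, the attackers do not need delays. They can force the exponent $df^2/n^2$ on every graph with $d\ge3f$, under any fixed update schedule. Under synchronous or i.i.d. updates, they can force the exponent $f^5/n^4$ on every graph.

Connectivity therefore has two opposite effects. Robustness requires in-degrees of order $f$, while the best achievable exponent grows in proportion to the minimum in-degree. Beyond about $n^{2/3}$ attackers, no graph is both robust and fast for these algorithms.

In computer science, the familiar threshold for simple randomized protocols is $\sqrt n$. It appears in Ben-Or's protocol [6] and in the median rule [7], and it has been passed for almost-everywhere agreement when the adversary's information is outdated [8]. The closest work to ours is that of Lewko [9]. She proved an exponential lower bound for fully symmetric protocols on the complete graph, with $f$ proportional to $n$ and an adversary that schedules all messages. We borrow her idea of spreading the attackers evenly and letting them fill up random counts to prescribed values. Her protocols may use long messages, so neither result contains the other. Ours applies to arbitrary graphs with synchronous normal agents and has the sharp dependence on $f$ and $d$.

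Our layered ring uses the principle of rotating committees [10], [11], implemented here through the topology. Protocols that use sender identities obey different bounds, for which we refer to [12], [13].

Section II describes the setting. Section III proves the general lower bound, and Section IV shows that it is attained. Section V treats networks without delays. Section VI compares the complete graph with the ring, and Section VII concludes the paper.

## II. Preliminaries and Problem Setup

We write $(y)_+=\max\{y,0\}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### A. Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ nodes without self-loops. Agent $i$ hears the agents in $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$. Put $d_i=|\mathcal N_i|$ and $d=\min_i d_i$. The graph is *$r$-robust* if, of any two disjoint nonempty sets of nodes, at least one has a member with $r$ or more neighbors outside that set [2].

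**Definition II.1.** For $D\le n/2$, the *layered ring* $\mathcal R(n,D)$ has $L=\lfloor n/D\rfloor$ disjoint layers $\mathcal V_\ell$ of size $D$, indexed modulo $L$. Each $i\in\mathcal V_\ell$ has $\mathcal N_i=\mathcal V_{\ell-1}$. The remaining agents, called *followers*, have $\mathcal N_i=\mathcal V_0$ and no outgoing edges.

If $D\ge4f+1$, this graph is $(2f+1)$-robust. Indeed, take a nonempty set whose members each have at most $2f$ outside neighbors. It contains more than half of some layer and hence, going backward, more than half of every layer. Two such sets intersect.

### B. Agents and Attacks

Let $1\le f\le n-2$. A set $\mathcal M$ of at most $f$ *malicious* agents is fixed before the execution. The others are *normal* and have states $x_i[k]\in\mathbb Z$. At each time $k$, every agent sends one symbol, the same on all of its outgoing edges.

The attackers know the graph and the algorithm, but cannot foresee the random choices of the normal agents. After seeing all symbols sent up to time $k$, they choose their own symbols for time $k+1$. We distinguish three models.

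* In a *delay-free attack*, all symbols arrive immediately.
* In a *delay attack* with bound $\bar\tau$, agent $i$ receives at time $k$ the symbol sent by $j\in\mathcal M$ at time $k-\tau_{ij}[k]$. The attackers choose $\tau_{ij}[k]\in\{0,\dots,\bar\tau\}$ after seeing the symbols of time $k$. They also choose their symbols for times $k\le 0$. This use of delays appears in [1, Sections V and VI].
* In a *Byzantine attack*, the attackers freely choose the symbol delivered on each of their outgoing edges at time $k$, after seeing the symbols of time $k$.

Unless stated otherwise, edges between normal agents have no delay.

### C. Algorithms and Consensus Time

**Definition II.2.** In a *sender-blind algorithm*, each agent has a memory of any size, initialized from $x_i[0]$, which determines its state and the symbol it sends. The memory is updated from the multiset of received symbols using private randomness. The rule may depend on $i$, $k$, $f$, and $\mathcal G$.

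The algorithm is *safe* if, almost surely under every attack in the model considered, the normal states stay between the smallest and the largest normal initial value. It has *alphabet size $q$* if the normal agents only send symbols from a fixed set of size $q$ whenever their initial values are binary.

A safe algorithm in which agents send their states has alphabet size $2$. The main example is the algorithm of [1] with equal weights. Let $Q(y)$ be $\lceil y\rceil$ with probability $y-\lfloor y\rfloor$, and $\lfloor y\rfloor$ otherwise.

**Algorithm II.3 (Equal-weight QW-MSR).** Agents send their states. An updating agent $i$ discards the $f$ largest received values that are strictly above $x_i[k]$, or all of them if there are fewer. It does the same with the $f$ smallest values strictly below $x_i[k]$. It then sets
$$x_i[k+1]=Q\Big(x_i[k]+\frac1{d_i+1}\sum_{\text{retained }v}(v-x_i[k])\Big).$$
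An agent that does not update keeps its state.

Agent $i$ updates at time $k$ with a prescribed probability $p_i[k]\in[0,1]$, independently of the past and of the other agents. This covers synchronous updates, deterministic schedules, and i.i.d. updates. The algorithm is safe, since every received value outside the range of the normal states is discarded. From now on, QW-MSR means Algorithm II.3.

Let $T$ be the first time from which all normal states remain equal to one constant. Let $\mathcal T(\Delta)$ be the supremum of $\mathbb E T$ over all sets $\mathcal M$, all attacks in the given model, and all normal initial values differing by at most $\Delta$. We write $\mathcal T=\mathcal T(1)$. Note that $\mathcal T\ge1$.

## III. A Lower Bound for All Networks

### A. Bound in Terms of the Minimum In-Degree

The following theorem is the main result of this section.

**Theorem III.1.** Consider any graph and any safe sender-blind algorithm of alphabet size $q$, under delay attacks with $\bar\tau\ge q-1$. If $d<f$, then $\mathcal T=\infty$. Otherwise,
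$$\mathcal T\ \ge\ \frac1{16nq}\exp\Big(\frac{df^2}{64qn^2}\Big)\ \ge\ \frac1{16nq}\exp\Big(\frac{f^3}{64qn^2}\Big).$$

In the proof, the attackers show each agent a sequence of multisets drawn in advance. The normal agents then learn nothing about each other's random choices and evolve independently. A continuous version of the chain argument in [14] produces disagreement.

*Proof:* Suppose first that $d_v<f$ for some agent $v$. Let $\mathcal M=\mathcal N_v$ send a fixed symbol forever. Give $v$ the initial value $0$ and all other normal agents the value $1$. Agent $v$ behaves as it would if all normal initial values were $0$, so it stays at $0$ by safety. For the other agents, this is also an execution with malicious set $\mathcal M\cup\{v\}$, so they stay at $1$. Thus $\mathcal T=\infty$.

Now let $d\ge f$, and put $\Lambda=df^2/(64qn^2)$ and $K=\lfloor e^\Lambda/(4nq)\rfloor$. If $K=0$, the claim follows from $\mathcal T\ge1$. We may therefore assume $e^\Lambda\ge4nq$.

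*(Placing the attackers)* Put each agent in $\mathcal M$ independently with probability $f/(2n)$, and let $f_i=|\mathcal M\cap\mathcal N_i|$. By Markov's inequality, $|\mathcal M|>f$ has probability at most $1/2$. By Chernoff's inequality, $f_i<fd_i/(4n)$ has probability at most $e^{-fd/(16n)}\le e^{-\Lambda}\le1/(4n)$. Hence we can fix $\mathcal M$ such that
$$|\mathcal M|\le f,\qquad f_i\ge\frac{fd_i}{4n}\quad\text{for all } i.\tag{1}$$

*(An auxiliary system)* Identify the alphabet with $\{1,\dots,q\}$ and a multiset with its vector of counts. We may assume that the algorithm sends a symbol of this alphabet after every sequence of such multisets, by redefining it on sequences that cannot occur.

Fix $z\in[0,1]$. In the auxiliary system, each normal agent $i$ independently starts at $1$ with probability $z$ and at $0$ otherwise. It runs its algorithm, but at time $k$ it is given an artificial count vector $h_i[k]$. These vectors are defined recursively in $k$.

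Let $\pi$ be the average, over the normal neighbors of $i$, of the distributions of their symbols at time $k$ in the auxiliary system. If there is no normal neighbor, let $\pi$ be uniform. For each symbol $a$, define the deterministic numbers
$$t(a)=\frac{f_i}2\Big(\pi(a)+\frac1q\Big),\qquad H(a)=(d_i-f_i)\pi(a)+t(a).$$
Then $\sum_aH(a)=d_i$. With a fresh uniform variable $U$ on $[0,1)$ for each pair $(i,k)$, set
$$h_i[k](a)=\Big\lfloor U+\sum_{b\le a}H(b)\Big\rfloor-\Big\lfloor U+\sum_{b<a}H(b)\Big\rfloor .$$
These are nonnegative integers with sum $d_i$, and $h_i[k](a)>H(a)-1$.

The normal agents of the auxiliary system are mutually independent. Moreover, the distribution of $h_i[k]$ is continuous in $H$. By induction on $k$, the distribution of the finite-valued vector $(x_i[0],h_i[0],\dots,h_i[k-1])$ is continuous in $z$. The same then holds for the symbol and the state of agent $i$ at time $k$.

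*(Realization by an attack)* Let $Z$ be the number of normal neighbors of $i$ that send $a$ at time $k$ in the auxiliary system. We say that an *overflow* occurs if $Z>h_i[k](a)$. By integrality, this implies $Z>H(a)=\mathbb EZ+t(a)$. We have $t(a)^2\ge f_i^2\pi(a)/q$, $t(a)\ge f_i/(2q)$, and $f_i\le d_i$. Bernstein's inequality and (1) give
$$\Pr\{Z>H(a)\}\le\exp\Big(-\frac{t(a)^2}{2d_i\pi(a)+2t(a)/3}\Big)\le\exp\Big(-\frac{f_i^2}{4qd_i}\Big)\le e^{-\Lambda}.$$
Thus the probability of any overflow before time $K$ is at most $nqKe^{-\Lambda}\le1/4$.

In the real network, the attackers draw all vectors $h_i[k]$ in advance and broadcast the $q$ symbols in cyclic order. As $\bar\tau\ge q-1$, they can deliver any symbol on any of their edges by choosing its delay. Whenever possible, they complete the symbols of the normal neighbors of $i$ to the multiset $h_i[k]$.

Use the same initial values and private randomness in the two systems. If there is no overflow, the systems coincide through time $K$. This has probability at least $3/4$.

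*(Choice of $z$)* Fix two normal agents $u$ and $v$. Let $\varphi(z)$ be the probability that $x_u[K]=1$ in the auxiliary system. Safety of the real system gives $\varphi(0)\le1/4$ and $\varphi(1)\ge3/4$. By continuity, $\varphi(z)=1/2$ for some $z$.

For this $z$, independence shows that exactly one of $x_u[K]$ and $x_v[K]$ equals $1$ with probability $1/2$ in the auxiliary system. In the real network, the two states therefore differ with probability at least $1/4$. By averaging, this also holds for some fixed binary initial values. Hence $\mathcal T\ge(K+1)/4\ge e^\Lambda/(16nq)$. ∎

### B. Discussion on the Assumptions

For fixed $q$, the theorem shows that polynomial time requires $d=O((n/f)^2\log n)$. On the complete graph, this means $f=O(\sqrt{n\log n})$. If $f$ is proportional to $n$ and the attackers are Byzantine, polynomial time on any graph requires $q=\Omega(n/\log n)$. Messages must then be nearly long enough to hold an identifier.

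Sender blindness cannot simply be dropped. The phase king protocol [13] uses identities and terminates on the complete graph in $O(f)$ rounds with messages of constant size when $n>3f$. Delays cannot be dropped for this general class either. Without them, all agents of a complete graph see the same $n$ values and can take their median. For QW-MSR itself, delays are not needed, as we show in Section V.

## IV. Networks Attaining the Lower Bound

### A. Periodic Updates

Consider $\mathcal R(n,5f)$ and put $R=\lceil3\log_2n\rceil$. Divide time into phases of $\bar\tau+R$ steps, and assign the phases to the layers in cyclic order. Nobody updates during the first $\bar\tau$ steps of a phase. The assigned layer updates at each of the remaining $R$ steps. The followers update together with $\mathcal V_1$.

**Theorem IV.1.** Let $n\ge10f$. With this schedule, QW-MSR on $\mathcal R(n,5f)$ satisfies
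$$\mathcal T(\Delta)\le C\Delta\,(\bar\tau+\log n)\Big(\frac nf+\log n\Big)\exp\Big(\frac{Cf^3}{n^2}\Big).$$
This holds under Byzantine attacks, even if the attackers also choose delays of at most $\bar\tau$ on the edges between normal agents.

The ring has about $n/(5f)$ layers, so some part of it has only $O(f^2/n)$ attackers per layer. The rounding noise of a layer has size $\sqrt f$. It exceeds the influence of these attackers with probability at least $c\exp(-C(f^2/n)^2/f)$, and the following layers then amplify it. We use the next lemma to estimate this probability.

**Lemma IV.2.** Let $X$ be a sum of independent Bernoulli variables with parameters $p_i\in(0,1)$. For any $p_i'\in[0,1]$,
$$\Pr\Big\{X\ge\Big\lfloor\sum_ip_i'\Big\rfloor\Big\}\ge\frac14\exp\Big(-\sum_i\frac{(p_i'-p_i)^2}{p_i(1-p_i)}\Big).$$

*Proof:* A sum of independent Bernoulli variables is at least the integer part of its mean with probability at least $1/2$ [15]. Thus the event has probability at least $1/2$ under the parameters $p_i'$. The likelihood ratio has second moment $\prod_i\big(1+(p_i'-p_i)^2/(p_i(1-p_i))\big)$ under the parameters $p_i$. The claim follows from the Cauchy–Schwarz inequality. ∎

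*Proof of Theorem IV.1:* Because of the idle steps, an updating agent always receives the current states of its normal neighbors. Hence the normal maximum $\overline x$ never increases and the normal minimum $\underline x$ never decreases. We bound the time needed to reduce $\overline x-\underline x$ by one.

Put $D=5f$ and $\lambda=5/3$. Averaging over $\ell$ shows that some layer $\ell$ satisfies
$$F:=\sum_{t\ge0}\lambda^{-t}f_t\le\frac{5f}{2L}\le\frac{25f^2}n,\qquad\text{where } f_t=|\mathcal M\cap\mathcal V_{\ell+t}|.\tag{2}$$
Begin an *attempt* at the end of a phase of this layer, and number the subsequent phases $t=1,2,\dots$. Let $\underline x<\overline x$ be the extremes at the beginning of the attempt. At least half of the normal agents of $\mathcal V_\ell$ are below $\overline x$, or at least half are above $\underline x$. By symmetry, assume the former.

Call an agent *low* if its state is below $\overline x$. Let $Y_t$ be the number of low normal agents in $\mathcal V_{\ell+t}$ at the end of phase $t$. Then $Y_0\ge(D-f_0)/2$.

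*(One phase)* Consider a normal agent updating in phase $t$, and write $Y=Y_{t-1}$. Put
$$\alpha=\frac{(Y-f)_+}{D+1},\qquad\beta=\frac{(D-Y-f)_+}{D+1}.$$
All values above $\overline x$ are discarded. If the agent is at $\overline x$, it retains at least $(Y-f)_+$ smaller values, so it becomes low with probability at least $\alpha$. If it is low, it retains at most $(D-Y-f)_+$ values equal to $\overline x$, so it stays low with probability at least $1-\beta$. Note that $1/2\le\alpha+\beta\le1$ and
$$\pi(Y):=\frac\alpha{\alpha+\beta}=\min\Big\{1,\frac{(Y-f)_+}{3f}\Big\}.$$

Generate each rounding from a fresh uniform variable $V$, with small values of $V$ rounding down. Whatever the attackers do, $V\le\alpha$ makes the agent low, and $V\in(\alpha,1-\beta]$ keeps a low agent low. The agent thus ends the phase low if one of its $R$ variables lies outside $(\alpha,1-\beta]$ and the last such variable is at most $\alpha$. Given the past, these events are independent for different agents, and each has probability at least $(1-2^{-R})\pi(Y)\ge(1-n^{-3})\pi(Y)$.

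We can therefore couple the execution with independent uniform variables $U_{i,t}$ and independent Bernoulli variables $\xi_{i,t}$ of mean $1-n^{-3}$, as follows. A normal agent $i$ updating in phase $t$ ends it low whenever $\xi_{i,t}=1$ and $U_{i,t}\le\pi(Y_{t-1})$. Give the malicious agents such variables too, and define
$$Z_0=\frac{D-f_0}2,\qquad B_t=\big|\{i\in\mathcal V_{\ell+t}:U_{i,t}\le\pi(Z_{t-1})\}\big|,\qquad Z_t=B_t-f_t.$$

The event that $\xi_{i,t}=1$ for all $i$ and all $t\le n$ has probability at least $1-1/n\ge1/2$, and it is independent of $(Z_t)$. On this event, $Y_t\ge Z_t$ for $t\le n$, because $\pi$ is nondecreasing.

*(Amplification)* If $Z_{t-1}\ge4f$, then $B_t=D$ and $Z_t\ge4f$. We show that this level is reached quickly. Put $u_t=Z_t-D/2$ and $w_t=B_t-D\pi(Z_{t-1})$. While $|u_{t-1}|\le3f/2$,
$$u_t=\lambda u_{t-1}+w_t-f_t.\tag{3}$$

Let $w=\lambda(F+2\sqrt f)$. Since $\pi(Z_0)\in[1/3,1/2]$, Lemma IV.2 with $p_i'=\min\{1,\pi(Z_0)+(w+1)/D\}$ and (2) give
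$$\Pr\{B_1=D\ \text{ or }\ w_1\ge w\}\ge\tfrac14e^{-(w+1)^2/f}\ge c\,e^{-Cf^3/n^2}.\tag{4}$$
Given $B_1$, the martingale $\sum_{s=2}^t\lambda^{-s}w_s$ has variance at most $(D/4)\sum_{s\ge2}\lambda^{-2s}<f/2$. By Kolmogorov's maximal inequality, it stays above $-\sqrt f$ for all $t$ with probability at least $1/2$.

Suppose that this event and the event in (4) both occur. If $B_1=D$, then $Z_1\ge4f$. Otherwise, (3) yields
$$\lambda^{-t}u_t\ge-F+w/\lambda-\sqrt f=\sqrt f$$
for all $t\ge1$ up to the first time that $u_t\ge3f/2$. In either case, $Z_t\ge4f$ for all $t\ge t_0:=\lceil\log_\lambda(3\sqrt f/2)\rceil$.

We have $t_0+L\le2f+n/5\le n$. If the $\xi_{i,t}$ are all $1$, every normal agent updating in phases $t_0+1,\dots,t_0+L$ therefore ends its phase low. These phases cover all agents, so $\overline x$ has decreased.

Each attempt thus succeeds with conditional probability at least $c\,e^{-Cf^3/n^2}$. It takes at most $2L+t_0$ phases, including the wait for its beginning. At most $\Delta$ successes are needed, which proves the theorem. ∎

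Combining Theorems III.1 and IV.1 gives the threshold.

**Corollary IV.3.** Let $n\ge10f$, and consider delay attacks with $\bar\tau=1$. Let $\mathcal T^*(n,f)$ be the infimum of $\mathcal T$ over all graphs on $n$ nodes and all safe sender-blind algorithms in which agents send their states. Then
$$\frac1{32n}\exp\Big(\frac{f^3}{128n^2}\Big)\le\mathcal T^*(n,f)\le Cn\log n\,\exp\Big(\frac{Cf^3}{n^2}\Big).$$
In particular, $\mathcal T^*(n,f)$ is polynomially bounded in $n$ if and only if $f=O(n^{2/3}\log^{1/3}n)$.

### B. Random Updates

The schedule above requires a common clock. We can dispense with it by using random update times and a different MSR rule. This also shows that Theorem III.1 has the correct dependence on $d$.

**Algorithm IV.4.** On $\mathcal R(n,D)$, put $a=\lfloor D/24\rfloor$. Agents send their states. At each step, each agent updates independently with probability $1/2$. An updating agent tosses a fair coin and adopts either the $a$th or the $2a$th largest received value.

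**Theorem IV.5.** There is an absolute constant $C_0$ such that, if $C_0(f+\ln n)\le D\le n/2$, then Algorithm IV.4 is safe under Byzantine attacks with no delays between normal agents, and
$$\mathcal T(\Delta)\le n^C(1+\ln\Delta)\exp\Big(\frac{CDf^2}{n^2}\Big)\qquad\text{for }\Delta\ge1.$$

The proof is given in the Appendix.

## V. Lower Bounds without Delays

### A. Result and a Cancellation Lemma

We turn to the delay-free model of [1, Sections III and IV]. The attackers must now show the same value to all receivers, and they must choose it before they see the latest roundings. The attack of Section III is no longer available.

**Theorem V.1.** Under delay-free attacks, QW-MSR satisfies the following bounds.

1. If $d\ge3f$, then $\mathcal T\ge(c/n)\exp(c\,df^2/n^2)$ for all update probabilities $p_i[k]$.
2. If $p_i[k]$ does not depend on $k$, then $\mathcal T\ge(c/n)\exp(cf^5/n^4)$ on every graph.

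The attackers will leave the noise alone and cancel only the predictable bias of the normal agents. They must do this in all $n$ neighborhoods with at most $f$ broadcast values. The next lemma shows that a random set of agents can cancel every small bias approximately. Its proof follows the sampling method for subspaces of $L_1$ in [16].

Let $P$ be the matrix with $P_{ij}=1/d_i$ for $j\in\mathcal N_i$ and $P_{ij}=0$ otherwise.

**Lemma V.2.** Let $\mathcal M_1$ contain each agent independently with probability $\varepsilon$, where $\varepsilon d\ge\ln(2n)$. There is a number $\Gamma\ge0$, depending on $\mathcal M_1$, such that $\mathbb E\Gamma\le4\sqrt{\varepsilon\ln(2n)/d}$ and the following holds. For every $\mu\in[-\varepsilon,\varepsilon]^n$, some $y\in[-1,1]^n$ supported on $\mathcal M_1$ satisfies $\|P(\mu+y)\|_\infty\le\Gamma$.

*Proof:* Let $\delta_j$ be the indicator of $j\in\mathcal M_1$. By the minimax theorem,
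$$\min_y\|P(\mu+y)\|_\infty=\max_{\|z\|_1\le1}\Big(z^TP\mu-\sum_j\delta_j|(P^Tz)_j|\Big)\le\max_{\|z\|_1\le1}\sum_j(\varepsilon-\delta_j)|(P^Tz)_j|.$$
Let $\Gamma$ be the right-hand side, and let $\sigma_j$ be independent uniform signs. The contraction principle [17, proof of Theorem 4.12] states that $\mathbb E\sup_{u\in\mathcal A}\sum_j\sigma_j|u_j|\le\mathbb E\sup_{u\in\mathcal A}\sum_j\sigma_ju_j$ for bounded $\mathcal A\subset\mathbb R^n$. Symmetrization followed by this principle gives
$$\mathbb E\Gamma\le2\,\mathbb E\max_{\|z\|_1\le1}\sum_j\sigma_j\delta_j|(P^Tz)_j|\le2\,\mathbb E\max_i\Big|\sum_j\sigma_j\delta_jP_{ij}\Big|.$$
For $0<t\le d$,
$$\mathbb E\exp\Big(\pm t\sum_j\sigma_j\delta_jP_{ij}\Big)=\big(1+\varepsilon(\cosh(t/d_i)-1)\big)^{d_i}\le e^{\varepsilon t^2/d}.$$
Hence $\mathbb E\Gamma\le2\ln(2n)/t+2\varepsilon t/d$. Take $t=\sqrt{d\ln(2n)/\varepsilon}\le d$. ∎

*Proof of Theorem V.1:* Suppose that $d_v<2f$ for some $v$. Let $\min\{f-1,d_v\}$ neighbors of $v$ be malicious and hold the value $0$. Start $v$ at $0$ and everyone else at $1$. No normal agent sees more than $f$ values different from its own, so $\mathcal T=\infty$. We may thus assume $d\ge2f$.

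All values will be binary. Write $s_j=2x_j-1$ and $m=Ps$, and put
$$g_j=1-\frac{2f}{d_j}\in[0,1),\qquad r_j[k]=\frac{p_j[k]\,d_j}{2(d_j+1)}\le\frac12 .$$
A normal agent $j$ has $d_j(1-s_jm_j)/2$ disagreeing neighbors. It therefore changes its state at time $k$ with probability
$$r_j[k]\,\big(g_j-s_j[k]m_j[k]\big)_+ .\tag{5}$$

Let $\varepsilon=f/(10n)$. Set $\theta=1/3$ in case 1 and $\theta=\varepsilon/8$ in case 2, and let $\kappa=\varepsilon\theta/4$. Both claims follow from
$$\mathcal T\ge\frac1{16n}\,e^{\kappa^2d/1024}.\tag{6}$$
Since $\mathcal T\ge1$, we may assume $\kappa^2d\ge1024\ln(2n)$. Then also $\varepsilon d\ge1024\ln(2n)$.

*(Placing the attackers)* We take $\mathcal M$ to be a disjoint union $\mathcal M_1\cup\mathcal M_2$. Each agent independently joins $\mathcal M_1$ with probability $\varepsilon$. In case 2, it joins $\mathcal M_2$ with probability $\varepsilon/4$. In case 1, $\mathcal M_2$ is empty. Let $\omega_j=|\mathcal M_2\cap\mathcal N_j|/d_j$.

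By Markov's inequality and Lemma V.2, each of the conditions
$$|\mathcal M|\le f/2,\qquad\Gamma\le\kappa/2$$
fails with probability at most $1/4$. In case 2, Chernoff's inequality shows that $\varepsilon/8\le\omega_j\le\varepsilon/2$ for all $j$, except with probability at most $2ne^{-\varepsilon d/32}<1/4$. Fix sets with all these properties. In both cases, $g_j+\omega_j\ge\theta$.

The agents of $\mathcal M_2$ send $s_j[k]=(-1)^k$. Define
$$e[k]=m[k]-(-1)^k\omega,\qquad\zeta=\min\{k:\|e[k]\|_\infty>\kappa\}.$$
If the normal agents agree at time $k$, then $|m_j[k]|\ge1/2$, since at most a quarter of any neighborhood is malicious. Before time $\zeta$, however, $|m_j[k]|\le\varepsilon/2+\kappa<1/2$. Hence $T\ge\zeta$.

*(The predictable bias)* For a normal agent $j$, let
$$\rho_j[k]=r_j[k]\big(g_j+\omega_j+(g_j-\omega_j)_+\big),\qquad\beta_j=r_j[k]\big(g_j+\omega_j-(g_j-\omega_j)_+\big).$$
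Then $\theta r_j[k]\le\rho_j[k]\le1$. In case 1, $\beta_j=0$. In case 2, $\rho_j$ and $\beta_j$ do not depend on $k$, and $0\le\beta_j\le\omega_j\le\varepsilon/2$.

Let $\mathbb E_k$ denote expectation given the history up to time $k$, and define $v_j[k]$ by
$$\mathbb E_k\,s_j[k+1]=(1-\rho_j[k])\,s_j[k]+v_j[k].$$
By (5), $v_j[k]=(-1)^k\beta_j$ when $e_j[k]=0$, and the left-hand side is $2r_j[k]$-Lipschitz in $m_j[k]$. Thus, for $k<\zeta$,
$$|v_j[k]-(-1)^k\beta_j|\le2r_j[k]\kappa\le\tfrac\varepsilon2\,\rho_j[k].\tag{7}$$

Define the bias by $\mu_j[0]=0$ and $\mu_j[k+1]=(1-\rho_j[k])\mu_j[k]+v_j[k]$. For malicious agents, put $\mu_j=0$. With $\Phi_j(t,k)=\prod_{u=t}^{k-1}(1-\rho_j[u])$, we have $\mu_j[k]=\sum_{t<k}\Phi_j(t+1,k)v_j[t]$ and
$$\Phi_j(0,k)+\sum_{t<k}\rho_j[t]\,\Phi_j(t+1,k)=1.\tag{8}$$
The terms $(-1)^t\beta_j$ contribute at most $\beta_j$ to $|\mu_j[k]|$, because they form an alternating sum with monotone weights. By (7) and (8), the remaining terms contribute at most $\varepsilon/2$. Therefore $\|\mu[k]\|_\infty\le\varepsilon$ for all $k\le\zeta$.

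*(The attack)* All agents outside $\mathcal M_2$ start with independent uniform signs, and $y[0]=0$. At time $k<\zeta$, the attackers compute $\mu[k+1]$ from the states observed so far. By Lemma V.2, they can choose $y[k+1]\in[-1,1]^n$ supported on $\mathcal M_1$ with
$$\|P(\mu[k+1]+y[k+1])\|_\infty\le\kappa/2.$$
Each $j\in\mathcal M_1$ then independently draws a sign $s_j[k+1]$ with mean $y_j[k+1]$.

Let $\nu_j=s_j-\mu_j-y_j$ for $j\notin\mathcal M_2$, and $\nu_j=0$ for $j\in\mathcal M_2$. Then $e[k]=P(\mu[k]+y[k])+P\nu[k]$. Hence $\zeta=k$ implies $\|P\nu[k]\|_\infty>\kappa/2$.

*(The noise)* Put $\rho_j=1$ for $j\in\mathcal M_1$. For $j\notin\mathcal M_2$, define
$$w_j[0]=s_j[0],\qquad w_j[t+1]=\big(s_j[t+1]-\mathbb E_t\,s_j[t+1]\big)\mathbf 1_{\{t<\zeta\}}.$$
For $t<\zeta$, we have $\nu_j[t+1]=(1-\rho_j[t])\nu_j[t]+w_j[t+1]$. On the event $k\le\zeta$, it follows that
$$(P\nu[k])_i=\sum_{t=0}^k\ \sum_{j\notin\mathcal M_2}P_{ij}\,\Phi_j(t,k)\,w_j[t].\tag{9}$$

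For fixed $i$ and $k$, the coefficients in (9) are deterministic. The variables $w_j[t]$ are centered and independent in $j$ given the past. The terms are thus martingale differences, each bounded by $2/d$.

By (5), the conditional variance of $w_j[t+1]$ for a normal agent is at most $4(\rho_j[t]+r_j[t]\kappa)\le5\rho_j[t]$. The bound $5\rho_j[t]$ also holds on $\mathcal M_1$. By (8), the conditional variances in (9) add up to at most $5\sum_jP_{ij}^2\le5/d$.

Freedman's inequality [18] states that a sum of martingale differences bounded by $b$, with total conditional variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx/3))$. With $x=\kappa/2$ and a union bound over $i$, we get
$$\Pr\{\zeta=k\}\le2n\,e^{-\kappa^2d/41}.$$
Hence $T\ge\lfloor e^{\kappa^2d/41}/(4n)\rfloor$ with probability at least $1/2$. Fixing the initial values by averaging gives (6). ∎

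### B. Consequences

The ring of Theorem IV.1 has $d=5f$, so the threshold survives in the delay-free model.

**Corollary V.3.** Let $n\ge10f$, and consider QW-MSR under delay-free attacks. The infimum of $\mathcal T$ over all graphs with $d\ge3f$ and all update probabilities $p_i[k]$ lies between $(c/n)e^{cf^3/n^2}$ and $Cn\log n\,e^{Cf^3/n^2}$.

The second part of Theorem V.1 needs no degree assumption. If $f$ is a fixed fraction of $n$, then QW-MSR with synchronous or i.i.d. updates takes time $e^{\Omega(n)}$ on every graph, however robust.

## VI. Example: The Complete Graph and the Ring

The complete graph is the most robust network. For QW-MSR, it is even slower than the general bounds indicate.

**Proposition VI.1.** Let $n\ge25f$. Suppose that QW-MSR runs on the complete graph and that all agents update with the same probability $p\in(0,1]$. Under delay-free attacks, $\mathcal T\ge e^{f/16}/8$.

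*Proof:* Take $f$ attackers and $N=n-f$ normal agents with binary states. Let $X[k]$ count the normal agents at $1$, with $X[0]=h=\lfloor N/2\rfloor$. At time $k+1$, all attackers send $0$ if $X[k]>h$, and $1$ otherwise.

Put $\gamma=p/n$ and $J=X[k+1]-X[k]$. The conditional mean of $J$ is $-\gamma(N-X)\min\{f,X\}$ when the attackers send $0$, and $\gamma X\min\{f,N-X\}$ when they send $1$. The expected number of agents that change state is at most $\gamma N^2/2$. For $\eta=f/(2N)$, the inequality $e^{\pm\eta}-1\le\pm\eta+\eta^2$ gives
$$\mathbb E_k\,e^{\pm\eta J}\le\exp\big(\pm\eta\,\mathbb E_kJ+\eta\gamma fN/4\big).$$
This is always at most $e^{5\eta f/4}$. When $X\in I=[N/4,3N/4]$, it is at most $1$ for the plus sign if the attackers send $0$, and for the minus sign if they send $1$.

Suppose that $X$ first leaves $I$ upward, and let $k$ be the last earlier time with $X[k]\le h$. The attackers send $0$ from time $k+2$ until the exit. For a downward exit, let $k$ be the last earlier time with $X[k]>h$, or $k=0$ if there is none. The attackers then send $1$ from time $k+2$ until the exit. In either case, $X$ travels at least $N/4-1/2$.

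For each fixed $k$ and direction, apply optional stopping to $e^{\pm\eta(X[t]-X[k])}$, allowing the factor $e^{5\eta f/4}$ in each of the first two steps. Such an excursion has probability at most $e^{-\eta(N/4-3f)}\le e^{-f/16}$. Thus $\Pr\{T\le K\}\le2Ke^{-f/16}$. Take $K=\lfloor e^{f/16}/4\rfloor$. ∎

The table collects our bounds on $\mathcal T$ for two growth rates of $f$, under delay attacks with $\bar\tau=1$. The rows follow from Proposition VI.1, Theorem III.1, and Theorems III.1 and IV.1, respectively.

| Network and algorithm | $f\asymp n^{3/5}$ | $f\asymp n^{3/4}$ |
|---|---|---|
| Complete graph, synchronous QW-MSR | $\exp(\Omega(n^{3/5}))$ | $\exp(\Omega(n^{3/4}))$ |
| Complete graph, any safe sender-blind algorithm with $q=2$ | $\exp(\Omega(n^{1/5}))$ | $\exp(\Omega(n^{1/2}))$ |
| $\mathcal R(n,5f)$, QW-MSR with periodic updates | $O(n^{2/5}\log n)$ | $\exp(\Theta(n^{1/4}))$ |

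## VII. Conclusion

For sender-blind agents that exchange their integer states and face one-step delay attacks, the best convergence time is $\exp(\Theta(f^3/n^2))$ up to polynomial factors when $n\ge10f$. Equal-weight QW-MSR attains it on a layered ring. Additional memory and knowledge of the graph do not improve the order of the exponent, and raising the minimum in-degree far beyond $f$ makes it worse.

Two questions remain open. Our matching upper bound for QW-MSR uses a periodic schedule, and we do not know whether that algorithm can reach the exponent $f^3/n^2$ with synchronous or i.i.d. updates. We also do not know whether, without delays, agents of in-degree between $2f$ and $3f$ can lower the exponent below $f^3/n^2$.

## Appendix: Proof of Theorem IV.5

Choose $C_0$ so large that $a\ge10f$. Both the $a$th and the $2a$th largest received value then lie in the range of the normal states, so the algorithm is safe.

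Fix an integer $h$ with $\underline x<h\le\overline x$, where $\underline x$ and $\overline x$ are the initial normal extremes. Call a value or an agent *high* if it is at least $h$, and *low* otherwise. The level $h$ is *settled* when the normal agents are all high or all low. A settled level stays settled, and consensus holds once all of the at most $\Delta$ levels are settled.

Let $X_\ell[k]$ count the high normal agents in $\mathcal V_\ell$. Choose a layer with $f_*\le f/L\le2fD/n$ attackers, and write $X[k]$ for its count. Put $R=\lceil3\log_2n\rceil$ and $W=LR$.

*(Growth)* Suppose that $X_\ell[k]\ge a$ for some $\ell$. We claim that, with conditional probability at least $1/2$, all normal agents are high at time $k+2L+R$.

With probability $1/8$, a given normal agent adopts the $a$th largest value at time $k'$ and does not update at time $k'+1$. Each layer has at least $23a$ normal agents. For large $C_0$, Chernoff's inequality shows that, except with probability $1/4$, at least $2a$ agents do so in every layer and for every $k'\in[k,k+2L+R]$. On this event,
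$$X_j[k']\ge a\quad\Longrightarrow\quad X_{j+1}[k'+1]\ge2a\ \text{ and }\ X_{j+1}[k'+2]\ge2a .$$
By induction, $X_{\ell+t}[k+u]\ge2a$ whenever $1\le t\le u\le2t$ and $u\le2L+R$. For $u\ge2L$, these values of $t$ cover all layers. Every update during the last $R$ steps therefore yields a high value. All normal agents update during these steps except with probability $n2^{-R}\le1/4$. This proves the claim.

*(Decay)* Suppose that $X[k]<a-f_*$ throughout $W$ consecutive steps. Split them into $L$ blocks of length $R$, and suppose that every normal agent updates in every block. The layer after the chosen one receives fewer than $a$ high values. Its normal agents are thus all low from the end of the first block onward. The next layer then receives at most $f<a$ high values, and so on. The followers behave like $\mathcal V_1$. After the $L$ blocks, all normal agents are low. The assumption on the updates fails with probability at most $nL2^{-R}\le1/4$.

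*(Overshoot)* Call time $k$ *critical* if $X_\ell[k]\ge a$ for some $\ell$, or if
$$\Pr\{X[k+1]\ge a-f_*\}\ge\frac1{4W}.$$
Here the probability is conditional on the history and on the values received at time $k$.

Consider a critical time at which all $X_\ell[k]$ are below $a$. Every agent receives fewer than $2a$ high values. Hence $X[k+1]$ is conditionally a sum of independent Bernoulli variables with parameters $p_i\le3/4$. Omit those with $p_i=0$, and let $m=\sum_ip_i$.

If $m\ge a$, Lemma IV.2 with $p_i'=p_i$ gives $\Pr\{X[k+1]\ge a\}\ge1/4$. If $m<a$, Hoeffding's inequality and criticality give
$$a-m\le f_*+\sqrt{\tfrac12D\ln(4W)}\le a/4,$$
where the last step holds for large $C_0$. Then $p_i'=p_ia/m\le1$, and Lemma IV.2 yields
$$\Pr\{X[k+1]\ge a\}\ge\tfrac14e^{-4(a-m)^2/m}\ge n^{-C}e^{-Cf_*^2/D}.$$
In both cases, the probability is at least $p_*:=n^{-C}e^{-CDf^2/n^2}$.

*(Conclusion)* Start at any time $k_0$, and consider the times $k_0\le k<k_0+W$. The probability that none is critical and yet $X[k+1]\ge a-f_*$ for one of them is at most $W/(4W)=1/4$. By the decay step, with probability at least $1/2$ either a critical time occurs or the level is settled at time $k_0+W+1$. After the first critical time, the overshoot and growth steps settle the level with probability at least $p_*/2$.

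Thus each interval of $W+2L+R+1$ steps settles the level with conditional probability at least $p_*/4$. After $j$ such intervals, some level is unsettled with probability at most $\min\{1,\Delta e^{-jp_*/4}\}$. Summing over $j$ gives
$$\mathcal T(\Delta)\le C\,n\log n\,\frac{1+\ln\Delta}{p_*},$$
which proves the theorem. ∎
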